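# Can Offline Reinforcement Learning Find Stackelberg-Nash Equilibria without the Curse of Many Followers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax error of learning a Stackelberg-Nash equilibrium (SNE) from $K$ offline trajectories in a tabular Markov game with one leader and $N$ myopic followers. The guarantee of Zhong, Yang, Wang and Jordan (2021) grows with the product of the players' action counts. Under their coverage condition, we show that the true rate is $\sqrt{H^3SC\kappa/K}$. Here $H$ is the horizon, $S$ the number of states, $C$ the coverage coefficient, and $\kappa$ essentially the *sum* of the action counts *with the largest omitted*. If only the behavior distribution is assumed to cover the SNE, a second term $H^2SCD/K$ appears, where $D$ is the entropy of the class of possible behavior policies. We prove matching lower bounds for both terms. The sample complexity is therefore linear in $N$ if the behavior policy is known or the players acted independently, and exponential in $N$ if it is unknown and correlated.

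## 1 Introduction

Reinforcement learning (RL) is increasingly applied to systems with several self-interested participants. Often one of them moves first: a platform posts its fees, and the sellers then settle into an equilibrium among themselves. Experiments on such systems are costly, so one would like to choose policies from existing records.

Zhong, Yang, Wang and Jordan (2021), henceforth ZYWJ, modeled this task as learning an SNE of a Markov game with myopic followers, known rewards and unknown transitions. For linear games of dimension $d$, their offline algorithm has suboptimality $\tilde O(d^{3/2}H^2\sqrt{C/K})$ when the dataset covers the SNE. In a tabular game, $d$ is the number of states times the number of joint actions, which is exponential in $N$.

For a single agent, the minimax rate $\sqrt{H^3SC/K}$ has no dependence on the number of actions, because an optimal policy can be taken deterministic. Equilibrium constraints, however, can force the players to randomize, and an SNE may be spread over exponentially many joint actions. This leads to our question:

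> How far can the offline guarantee for SNE be improved, and when is an exponential dependence on the number of followers unavoidable?

**Our contributions.** First, under the data assumptions of ZYWJ, we prove matching upper and lower bounds for all action counts. Second, when only the behavior distribution covers the SNE, we show that ignorance of the behavior policy costs an additive term of order $D/K$. This holds for any class of behavior policies and needs no structure on the transitions. Third, we show that this term is necessary.

For a leader with two actions and $N\ge2$ followers with $B$ actions each, the numbers of trajectories for small error $\varepsilon$ are as follows, up to logarithms. The last three rows are tight.

| Setting | Trajectories |
|---|---|
| Dataset covers the SNE (ZYWJ) | $H^4S^3B^{3N}C/\varepsilon^2$ |
| Dataset covers the SNE (this paper) | $H^3SNBC/\varepsilon^2$ |
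| Behavior policy covers the SNE, and is known or independent across players | $H^3SNBC/\varepsilon^2$ |
| Behavior policy covers the SNE, and is otherwise unrestricted | $H^3SNBC/\varepsilon^2+H^2SB^NC/\varepsilon$ |

Our upper bounds concern tabular games and are statistical. We do not claim computational efficiency.

## 2 Related Work

**Learning Stackelberg games.** ZYWJ is the closest work. Bai et al. (2021) treat unknown rewards with bandit feedback. S. Chen et al. (2023) and Zhang (2026) treat a follower with quantal responses. To our knowledge, the offline minimax rate for SNE was not previously known.

**Offline single-agent RL.** Rashidinejad et al. (2021) and Li et al. (2024) established the rates under single-policy coverage, and knowledge of the behavior policy is not needed to attain them. F. Chen et al. (2022) showed that the number of constraints enters the offline complexity of constrained MDPs, which is a precursor of our parameter $\kappa$. We use pessimism over a set of models, as do Uehara and Sun (2022), and a total-variance argument going back to Azar et al. (2013).

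**Offline Markov games.** Cui and Du (2022) introduced strategy-wise concentration to replace the product of action counts by their sum, and we borrow this idea. Yan et al. (2024) obtained the minimax rate for zero-sum games. Both study Nash equilibria and need coverage of unilateral deviations as well as of the equilibrium.

**Unknown behavior policies.** Robins and Ritov (1997) showed that known propensities can remove a curse of dimensionality. Ma et al. (2022) and Zeng et al. (2024) quantified this for one-step evaluation, using moment matching as in Wu and Yang (2019). Our second lower bound brings that mechanism into a game. Our estimator is doubly robust (Robins et al., 1994). Its pilot is selected by tests, in the spirit of Birgé (2006) and of the multiaccuracy approach of Kim et al. (2022).

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a measure $q$, we write $q(f)$ for the integral of $f$. Inequalities between distributions are pointwise, and $0/0=0$.

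## 3 Preliminaries

### 3.1 Markov Games with Myopic Followers

Player $0$ is the leader and players $1,\dots,N$ are followers, with $N\ge1$. Player $j$ has $A_j\ge2$ actions, numbered from $0$, and $\mathcal A$ is the set of joint actions. The game has $S$ states, horizon $H$ and a fixed initial state $x_1$. We write $z=(x,u)$ for a state and a joint action, and set $d=S|\mathcal A|$. All rewards are known and lie in $[-1,1]$. The kernels $P=\{P_h(\cdot\mid z)\}$ are unknown.

A *profile* is a product distribution on $\mathcal A$. It is *feasible* at $(h,x)$ if, given the leader's mixed action, the followers play a Nash equilibrium for their immediate rewards. A policy $\rho$ assigns a profile to each $(h,x)$, and is feasible if all these profiles are. This is the condition $\nu\in\mathrm{BR}(\pi)$ of ZYWJ, and it does not depend on $P$.

### 3.2 Stackelberg-Nash Equilibrium

Let $V^\rho(P)$ be the leader's expected total reward. With ties broken in the leader's favor, an SNE $\rho^*$ is a feasible policy that maximizes the leader's value from every step and state. It exists by backward induction. Let $q_h^*$ be the law of $z_h$ under $\rho^*$.

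Fix a player $j^*$ with the most actions, and define
$$\kappa=1+\sum_{j\ne j^*}(A_j-1).$$
A profile is *basic* if player $j^*$ uses at most $\kappa$ actions, and a policy is basic if all its profiles are. A basic SNE always exists (Lemma D.1), so a unique SNE is basic. Basic SNEs play the role of deterministic optimal policies in an MDP. Throughout, $\rho^*$ is a fixed basic SNE.

## 4 Main Results for Empirical Coverage

### 4.1 Setup and Learning Objective

The learner receives $K\ge2$ trajectories, with step-$h$ transitions $(z_h^k,x_{h+1}^k)$. It must output a feasible policy $\hat\rho$ for all players. As in ZYWJ, its loss is
$$\mathrm{SubOpt}=V^{\rho^*}(P)-V^{\hat\rho}(P).$$

**Assumption 4.1 (Compliance).** Given $z_h^k$ and the step-$h$ transitions of the earlier trajectories, $x_{h+1}^k$ has law $P_h(\cdot\mid z_h^k)$.

This permits adaptively collected data. Let $n_h(z)$ count the visits to $z$ at step $h$. For $C\ge1$, *empirical coverage* is the event
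$$n_h(z)\ge Kq_h^*(z)/C\quad\text{for all }h,z.\tag{1}$$
With one-hot features, this is the sufficient-coverage condition of ZYWJ at the initial state $x_1$, with their constant $c$ equal to $1/C$.

### 4.2 Algorithm

We test models on averages over whole occupancy measures. For a distribution $\tau$ of $z=(x,u)$ and a function $g(x,x')$, put
$$\theta_h(\tau,g;P)=\mathbb E_{z\sim\tau,\;x'\sim P_h(\cdot\mid z)}[g(x,x')].$$
We use two finite families.

- **Targets.** Take any distribution $q(x)\prod_j\rho_j(u_j\mid x)$ whose profiles are basic. Round each factor down to multiples of $1/((S+3\kappa)K)$, and renormalize each factor. Let $\mathcal T$ be the set of all such roundings.
- **Probes.** Let $\mathcal G$ consist of the functions $g(x,x')=\sigma(x)(v(x')-m(x))$, where $\sigma$ takes values $\pm1$ and $v,m$ take values in $\{0,1/K,\dots,1\}$.

For $p\in(0,1)$, set $\ell=\log(30H|\mathcal T||\mathcal G|/p)$.

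> **Algorithm 1: Pessimistic Model Elimination**
> 1. For all $h$, $\tau\in\mathcal T$ and $g\in\mathcal G$, compute a closed interval $I_h(\tau,g)$.
> 2. Let $\mathcal C$ be the set of kernels $P'$ with $\theta_h(\tau,g;P')\in I_h(\tau,g)$ for all $h,\tau,g$.
> 3. Output a feasible policy maximizing $\min_{P'\in\mathcal C}V^\rho(P')$, or any feasible policy if $\mathcal C$ is empty.

In this section the intervals are stratified. Let $n=K/(2C)$ and $k(z)=\lceil n\tau(z)\rceil$. If $n_h(z)<k(z)$ for some $z$, return $[-1,1]$. Otherwise, average $g$ over the first $k(z)$ step-$h$ visits to each $z$ in the support of $\tau$, and combine these averages with weights $\tau(z)$ to get $\hat\theta$. Define $\hat s$ in the same way from $g^2$, and return
$$I_h(\tau,g)=\hat\theta\pm\big(2\sqrt{\hat s\ell/n}+6\ell/n\big).\tag{2}$$

### 4.3 Theoretical Results

Write $\iota=\log(2HKS\sum_jA_j/p)$.

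**Theorem 4.2.** Under Assumption 4.1, with probability at least $1-p$, either (1) fails or Algorithm 1 with the intervals (2) satisfies
$$\mathrm{SubOpt}\lesssim\sqrt{H^3SC\kappa\iota/K}.$$

*Proof.* See Appendix A.

**Theorem 4.3.** Fix any action counts, $S,H\ge4$, $C\ge8$, and $K$ with $K/\log K\ge8CHd$. For every algorithm there are a game, a basic SNE, and a compliant dataset satisfying (1) with probability at least $1-1/K$, such that
$$\mathbb E[\mathrm{SubOpt}]\gtrsim\sqrt{H^3SC\kappa/K}.$$

*Proof.* See Appendix C.2.

**Optimality of the Bound.** Taking $p=1/K$, the two theorems match up to $\sqrt\iota$. The condition on $K$ in Theorem 4.3 is mild by comparison, since the bound of ZYWJ is informative only for $K\gtrsim CH^2d^3$. With one follower, $\kappa=\min\{A_0,A_1\}$, so the smaller action set determines the rate.

**Pointwise Penalties.** The data-dependent bound of ZYWJ is $3\beta'\sum_h\mathbb E_{q_h^*}[(1+n_h(z))^{-1/2}]$, where $\beta'=\tilde\Theta(dH)$. Suppose the followers mix uniformly over $M$ joint actions at $x_1$. By Jensen's inequality this bound is at least $3\beta'\sqrt{M/(K+M)}$. Hence even reducing $\beta'$ to a constant would not give Theorem 4.2.

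**Relaxations.** If the covered SNE is not basic, building $\mathcal T$ from all profiles gives the same upper bound with $\sum_jA_j$ in place of $\kappa$. If $C$ is unknown, one can intersect the intervals over all powers of two up to $2K$, since their validity does not rely on coverage. Both remarks also apply to Theorem 5.2.

## 5 Main Results for Population Coverage

### 5.1 Setup and Learning Objective

Condition (1) requires every joint action used by the SNE to occur in the data, which may itself take exponentially many trajectories. We now remove this requirement and keep the same objective.

Say that a set $\mathcal U$ of distributions has *entropy at most $D$* if there are at most $e^D$ distributions such that every $\mu\in\mathcal U$ satisfies $\mu\le(1+1/K)\bar\mu$ for one of them, $\bar\mu$. There are three main examples.

- A single known distribution has $D=0$.
- The product distributions on $\mathcal A$ have $D\le\Sigma\log(2K\Sigma+1)$, where $\Sigma=\sum_jA_j$. To see this, round each marginal up to multiples of $1/(2K\Sigma)$ and renormalize.
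- All distributions on $M$ points have $D\le M\log(MK+1)$, by rounding up to multiples of $1/(MK)$ and renormalizing.

**Assumption 5.1 (Population coverage).** The trajectories are i.i.d. from a Markov behavior policy $\mu$, which may correlate the players. Its occupancies satisfy $q_h^*\le Cq_h^\mu$ for all $h$. Each $\mu_h(\cdot\mid x)$ belongs to a known set $\mathcal U_h(x)$ of entropy at most $D$.

### 5.2 Algorithm

Only the intervals change. Fix $h,\tau,g$, and write $z_k=z_h^k$ and $y_k=g(x_h^k,x_{h+1}^k)$. Combine the dominating distributions for the sets $\mathcal U_h(x)$ with those for an arbitrary state marginal. This gives a known finite set $\mathcal M$ of distributions of $z$ such that
$$\log|\mathcal M|\le SD+S\log(SK+1),\qquad q_h^\mu\le(1+1/K)^2q\ \text{ for some }q\in\mathcal M.\tag{3}$$

Set $W=8C$, $n=\lfloor K/2\rfloor$ and $\eta=(\ell+\log(3|\mathcal M|^2))/n$. Call $q'\in\mathcal M$ *eligible* if $\tau\le Wq'$. For each eligible $q'$ and each $q''\in\mathcal M$, form three *tests*:
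$$\psi(z),\qquad w(z)\psi(z)y,\qquad w(z)y^2,\qquad\text{where } w=\frac{\tau}{Wq'},\quad\psi=\frac{q''-q'}{q''+q'}.$$
All tests are bounded by $1$ in absolute value. Let $\hat Q$ be the empirical law of the first $n$ pairs $(z_k,y_k)$. A law $Q'$ of $(z,y)$, with $|y|\le1$, is *plausible* if
$$|Q'(\varphi)-\hat Q(\varphi)|\le\sqrt{2\eta Q'(\varphi^2)}+2\eta\quad\text{for every test }\varphi.$$

If no plausible law has an eligible $z$-marginal, return $[-1,1]$. Otherwise choose one such law $Q'$ as a pilot, using only the first $n$ pairs. Let $q'$ be its marginal and $w=\tau/(Wq')$. Let $f'$ and $f_2'$ be its conditional means of $y$ and $y^2$ given $z$, and put $s'=\tau(f_2')$. Return
$$I_h(\tau,g)=\hat\theta\pm c_0\big(\sqrt{Ws'\ell/n}+W\eta\big),\qquad\hat\theta=\tau(f')+\frac Wn\sum_{k=n+1}^{2n}w(z_k)\big(y_k-f'(z_k)\big),\tag{4}$$
where $c_0$ is a sufficiently large absolute constant.

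The pilot $f'$ need not be close to the true conditional mean. The tests make it accurate in the one direction that controls the bias. This is why the unknown behavior policy costs $D/K$ rather than $\sqrt{D/K}$.

### 5.3 Theoretical Results

**Theorem 5.2.** Under Assumption 5.1, with probability at least $1-p$, Algorithm 1 with the intervals (4) satisfies
$$\mathrm{SubOpt}\lesssim\sqrt{\frac{H^3SC\kappa\iota}{K}}+\frac{H^2SCD}{K}.$$

*Proof.* See Appendix B.

**Theorem 5.3.** Let $S,H\ge4$, and fix $K$ and any algorithm.

(a) For any action counts and $C\ge2$, some instance of Assumption 5.1 with a known product behavior policy has
$$\mathbb E[\mathrm{SubOpt}]\gtrsim\min\big\{H,\sqrt{H^3SC\kappa/K}\big\}.$$

(b) Suppose there are $N\ge2$ followers with $B$ actions each. Let $C\ge8$ and $D_0\le D\le B^N$, where $D_0$ is an absolute constant. Some instance of Assumption 5.1 has
$$\mathbb E[\mathrm{SubOpt}]\gtrsim(\log D)^{-7/2}\min\{H,H^2SCD/K\},$$
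and some instance has $\mathbb E[\mathrm{SubOpt}]\gtrsim\min\{H,H^2SC\sqrt D/K\}$.

*Proof.* See Appendices C.1 and C.3.

**Optimality of the Bound.** In the setting of (b), the minimax error over games and behavior classes of entropy at most $D$ is
$$\tilde\Theta\Big(\min\Big\{H,\ \sqrt{H^3SC\kappa/K}+H^2SCD/K\Big\}\Big).$$
Powers of $\log D$ are hidden only in the second term. For unrestricted behavior policies, the coefficient replacing $D$ lies between $B^N$ and $A_0B^N$, up to logarithms. The last claim of (b) shows that exponentially many trajectories are needed even for an error that is a small constant fraction of $H$.

## 6 Conclusion

The statistical price of myopic followers is the factor $\kappa$. Any further, exponential price under population coverage comes from not knowing how the players' actions were correlated in the data. Several questions remain. Can these rates be attained with polynomially many calls to a matrix-game SNE oracle? What is the exact dependence of the second term on the leader's action count? Is there an analogue of $\kappa$ under linear function approximation?

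## References

- Azar, Munos and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Bai, Jin, Wang and Xiong (2021). Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*.
- Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- F. Chen, Zhang and Wen (2022). A near-optimal primal-dual method for off-policy learning in CMDP. *NeurIPS*.
- S. Chen, Wang and Yang (2023). Actions speak what you want: provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. Preprint.
- Cui and Du (2022). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. *NeurIPS*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
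- J. S. Jordan (1993). Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior*.
- Kim, Kern, Goldwasser, Kreuter and Reingold (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*.
- Li, Shi, Chen, Chi and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- Ma, Zhu, Jiao and Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*.
- Rashidinejad, Zhu, Ma, Jiao and Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- Robins and Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Robins, Rotnitzky and Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
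- Uehara and Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Yan, Li, Chen and Fan (2024). Model-based reinforcement learning for offline zero-sum Markov games. *Operations Research*.
- Zeng, Balakrishnan, Han and Kennedy (2024). Causal inference with high-dimensional discrete covariates. Preprint.
- Zhang (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: minimax regret and adaptation. arXiv:2612.04752.
- Zhong, Yang, Wang and Jordan (2021). Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? arXiv:2112.13521.

## A Proof of Theorem 4.2

The marginals of a basic profile have at most $\kappa+\sum_{j\ne j^*}A_j\le3\kappa$ nonzero entries in total. There are at most $A_{j^*}^\kappa$ choices for the support of player $j^*$. Counting grid points therefore gives $\ell\lesssim S\kappa\iota$.

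Let $\tau_h\in\mathcal T$ be the rounding of $q_h^*$. At each state, the factors together lose mass at most $1/K$ before renormalization. Hence
$$(1-1/K)\tau_h\le q_h^*,\qquad\text{so}\qquad\tau_h\le2q_h^*,\quad\mathrm{TV}(\tau_h,q_h^*)\le1/K.\tag{5}$$

The first lemma converts interval lengths into suboptimality. The second controls the intervals.

**Lemma A.1.** Let $1/K\le\alpha\le\beta$. Suppose that $P\in\mathcal C$ and that, for all $h$ and $g\in\mathcal G$, the length of $I_h(\tau_h,g)$ is at most $\sqrt{\alpha\,\theta_h(\tau_h,g^2;P)}+\beta$. Then $\mathrm{SubOpt}\lesssim\sqrt{H^3\alpha}+H^2\beta$.

**Lemma A.2.** Fix $h,\tau,g$, and put $\theta=\theta_h(\tau,g;P)$ and $s=\theta_h(\tau,g^2;P)$. With probability at least $1-4e^{-\ell}$, the stratified interval contains $\theta$ and, if $n_h(z)\ge k(z)$ for all $z$, has length $\lesssim\sqrt{s\ell/n}+\ell/n$.

By a union bound, the conclusion of Lemma A.2 holds for all $h,\tau,g$ with probability at least $1-p$. On the event (1), inequality (5) gives $n\tau_h(z)\le n_h(z)$. Since $n_h(z)$ is an integer, it is at least $\lceil n\tau_h(z)\rceil$. So Lemma A.1 applies with $\alpha=\beta$ a constant multiple of $C\ell/K$. Finally, $\mathrm{SubOpt}\le2H$ and
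$$\min\{H,H^2\alpha\}\le\sqrt{H^3\alpha},\tag{6}$$
so the second term of Lemma A.1 is absorbed by the first. ∎

### A.1 Proof of Lemma A.1

Rescale the leader's rewards to $[0,1]$, which halves all value differences. Since $P\in\mathcal C$,
$$V^{\hat\rho}(P)\ge\min_{P'\in\mathcal C}V^{\hat\rho}(P')\ge\min_{P'\in\mathcal C}V^{\rho^*}(P').$$
It therefore suffices to bound $V^{\rho^*}(P)-V^{\rho^*}(P')$ for a fixed $P'\in\mathcal C$.

Let $Hv_h$ be the leader's step-$h$ value function for $\rho^*$ under $P'$, with $v_{H+1}=0$. Let $m_h(x)$ be the mean of $v_{h+1}(x_{h+1})$ given $x_h=x$, under $\rho^*$ and $P'$. Then $v_h,m_h\in[0,1]$, and $H(v_h-m_h)\in[0,1]$ is the expected immediate reward.

Put $g_h(x,x')=v_{h+1}(x')-m_h(x)$. Let $\mathbb E$ denote expectation under $\rho^*$ and the true kernel $P$, with $g_h$ evaluated at $(x_h,x_{h+1})$. Define
$$e_h=\mathbb E\big|\mathbb E[g_h\mid x_h]\big|,\qquad s_h=\mathbb E[g_h^2],\qquad e=\sum_he_h.$$
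Telescoping gives
$$V^{\rho^*}(P)-V^{\rho^*}(P')=H\sum_h\mathbb E[g_h]\le He.$$

Let $\sigma(x)\in\{\pm1\}$ be the sign of $\mathbb E[g_h\mid x_h=x]$. Then $\theta_h(q_h^*,\sigma g_h;P)=e_h$, while $\theta_h(q_h^*,\sigma g_h;P')=0$.

Choose $g\in\mathcal G$ within $2/K$ of $\sigma g_h$ in the supremum norm. By (5), replacing $(q_h^*,\sigma g_h)$ by $(\tau_h,g)$ changes each of these two means by at most $4/K$, and the second moment by at most $5/K$. Both new means lie in $I_h(\tau_h,g)$. Thus
$$e_h\le\sqrt{\alpha(s_h+5/K)}+\beta+8/K\le\sqrt{\alpha s_h}+12\beta.$$

Next, $g_h^2=v_{h+1}^2-m_h^2-2m_hg_h$ and $v_h^2-m_h^2\le2/H$. Hence
$$s_h\le\mathbb E[v_{h+1}(x_{h+1})^2]-\mathbb E[v_h(x_h)^2]+2/H+2e_h,$$
and so $\sum_hs_h\le2+2e$. By the Cauchy-Schwarz inequality,
$$e\le\sqrt{2\alpha H(1+e)}+12H\beta\le\sqrt{2\alpha H}+\alpha H+e/2+12H\beta.$$
Therefore $e\le2\sqrt{2\alpha H}+26H\beta$. ∎

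### A.2 Proof of Lemma A.2

Give a step-$h$ visit to $z$ the weight $\tau(z)/k(z)$ if it is among the first $k(z)$ such visits, and weight zero otherwise. Each weight is at most $1/n$ and is determined before the next state is drawn.

By Assumption 4.1, the weighted sum of the terms $g-\mathbb E[g\mid z]$ is a martingale with increments bounded by $2/n$. Its total conditional variance is at most
$$\sum_z\frac{\tau(z)^2}{k(z)}\,\mathbb E[g^2\mid z]\le s/n.$$
When $n_h(z)\ge k(z)$ for all $z$, its final value is $\hat\theta-\theta$. The same bounds hold for $g^2$, since $g^4\le g^2$. By Lemma D.2, outside an event of probability $4e^{-\ell}$, whenever the estimates are defined we have
$$\max\{|\hat\theta-\theta|,\ |\hat s-s|\}\le\sqrt{2s\ell/n}+2\ell/n.$$
The right side is at most $s/2+3\ell/n$. So $s\le2\hat s+6\ell/n$, which shows that (2) contains $\theta$. Also $\hat s\le2s+3\ell/n$, which bounds its length. The fallback interval $[-1,1]$ always contains $\theta$. ∎

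## B Proof of Theorem 5.2

**Lemma B.1.** Fix $h,\tau,g$, and define $\theta,s$ as in Lemma A.2. Suppose the step-$h$ transitions are i.i.d., with $z\sim q\in\mathcal M$ and $x'\sim P_h(\cdot\mid z)$. With probability at least $1-4e^{-\ell}$, the interval of Section 5.2 contains $\theta$ and, if $\tau\le Wq$, has length $\lesssim\sqrt{Ws\ell/n}+W\eta$.

Take $q$ from (3). The true law of the $K$ step-$h$ transitions is at most $(1+1/K)^{2K}\le e^2$ times their law under $q$. The failure event of Lemma B.1 thus has true probability at most $30e^{-\ell}$. A union bound over $h,\tau,g$ gives total failure probability at most $p$.

Moreover, $\tau_h\le2q_h^*\le2Cq_h^\mu\le Wq$. So Lemma A.1 applies with
$$\alpha\lesssim CS\kappa\iota/K,\qquad\beta\lesssim CS(\kappa\iota+D)/K.$$
The $\kappa\iota$ part of $H^2\beta$ is absorbed as in (6). ∎

### B.1 Proof of Lemma B.1

Let $Q$ be the true law of $(z,y)$. Let $f$ and $f_2$ be the conditional means of $y$ and $y^2$, which $P_h$ defines for every $z$.

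By Lemma D.2 and a union bound over the tests, $Q$ is plausible with probability at least $1-2e^{-\ell}$. Condition on a first half of the sample for which this holds. If $\tau\le Wq$, a pilot exists, since $Q$ qualifies. If no pilot exists, the interval $[-1,1]$ is valid. So suppose a pilot $Q'$ is chosen. For every test $\varphi$,
$$|(Q-Q')(\varphi)|\le2\sqrt{\eta\,(Q+Q')(\varphi^2)}+4\eta.\tag{7}$$

**Marginals.** Let $\psi=(q-q')/(q+q')$ and $\chi=(q-q')(\psi)=(q+q')(\psi^2)$. Applying (7) to $\psi$ gives $\chi\le11\eta$. For any function $\phi$ of $z$ with values in $[0,1]$, the Cauchy-Schwarz inequality gives $|(q-q')(\phi)|\le\sqrt{\chi\,(q+q')(\phi)}$. Hence
$$q(\phi)\le3q'(\phi)+11\eta.\tag{8}$$

**Bias.** Since $\tau=Wwq'$, the conditional bias of $\hat\theta$ equals $W\sum_zw(q-q')(f-f')$. We use the pointwise identity
$$(q-q')(f-f')=2\psi\cdot(qf-q'f')-\psi\cdot(q-q')(f+f').$$
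It bounds the absolute bias by $2W|(Q-Q')(w\psi y)|+2W\chi$. Since $(Q+Q')((w\psi y)^2)\le\chi$, inequality (7) shows that this is $\lesssim W\eta$.

**Variance.** The test $wy^2$ takes values in $[0,1]$, and $Q'(wy^2)=s'/W$. So (7) gives
$$Q(wy^2)\le3s'/W+12\eta,\qquad s'/W\le3Q(wy^2)+12\eta.\tag{9}$$
By (8) and $(f')^2\le f_2'$, we also have $q(w(f')^2)\le3s'/W+11\eta$. Therefore the variable $Ww(z)(y-f'(z))$, which is bounded by $2W$, has second moment $\lesssim Ws'+W^2\eta$.

Apply Lemma D.2 to the second half of the sample, and use $\ell/n\le\eta$. With probability at least $1-2e^{-\ell}$,
$$|\hat\theta-\theta|\lesssim\sqrt{Ws'\ell/n}+W\eta.$$
Thus (4) contains $\theta$ if $c_0$ is large enough.

**Length.** By (8), $Q(wy^2)=q(wf_2)\le3s/W+11\eta$. With (9), this gives $s'\le9s+45W\eta$, and the length bound follows. ∎

## C Proofs of Theorems 4.3 and 5.3

All constructions share one frame. The states are $x_1$, absorbing states *win* and *lose*, and $S_0=S-3$ *active* states. The leader earns $1$ at each step spent in *win*, and $0$ otherwise. A *site* is a pair $(h,x)$ with $x$ active and $2\le h\le\lfloor H/2\rfloor+1$. The transitions are as follows.

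- At $(1,x_1)$, leader action $1$ leads to a uniformly random active state.
- At a site, play either *stops*, moving to *win* or *lose*, or moves to a uniformly random active state. Let $F_{h,x}(u)$ be the probability of moving to *win*.
- All other transitions from nonabsorbing states lead to *lose*.

Away from the sites, follower rewards are zero. There, $\rho^*$ and $\mu$ both play the all-zero joint action, with one exception. At $(1,x_1)$ the leader plays $1$ surely under $\rho^*$, and with probability $\xi$ under $\mu$.

It suffices to check population coverage at $(1,x_1)$ and at the sites. Elsewhere it follows by induction on $h$, because the two policies agree and state occupancies are nonnegative combinations of the preceding occupancies.

In each construction, every feasible profile at a site stops with the same probability $\lambda\le1/H$. After leader action $1$ at the start, site $(h,x)$ is thus reached with probability $(1-\lambda)^{h-2}/S_0\in[1/(2S_0),1/S_0]$. A win from that site pays $H-h\ge H/4$. So an SNE maximizes the win probability at each site separately. There are at least $HS_0/3$ sites, whence
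$$\mathrm{SubOpt}\ge\frac{H^2}{24}\cdot\operatorname*{average}_{\text{sites }(h,x)}\Big[\max_{\rho\text{ feasible}}\rho(F_{h,x})-\hat\rho_{h,x}(F_{h,x})\Big].\tag{10}$$

We draw the hidden parameters independently across sites and bound the expectation of each bracket. A lower bound for this prior implies the same bound for some instance.

### C.1 Proof of Theorem 5.3(a)

**The game.** Give player $j$ the weight $A_j-1$. Split the players into two groups by adding each in turn to the lighter group. The final weights differ by at most $A_{j^*}-1$, so the smaller one, $m$, satisfies $(\kappa-1)/2\le m\le\kappa-1$. In particular $m\ge\kappa/4$. Call the members of the leader's group *workers*, and the others *referees*.

Choose $m$ *items*, each a distinct pair of a worker and one of its nonzero actions. Match them with $m$ distinct pairs of a referee and one of its nonzero actions. At a site, a referee playing the action matched with item $i$ earns
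$$\mathbf 1\{\text{item }i\text{ is played}\}-\frac1{2m}.$$
All other follower rewards are zero. Let $u^i$ be the joint action in which item $i$ is played and every other player plays $0$.

If some item has probability above $1/(2m)$, its referee cannot play $0$ in equilibrium, and then every $u^i$ has probability zero. Consequently,
$$\rho(u^i)\le1/(2m)\quad\text{for every feasible }\rho\text{ and every }i.\tag{11}$$

Play stops with probability $1/H$, whatever the action. At each site draw independent uniform signs $\omega_1,\dots,\omega_m$. Given a stop, the win probability is $1/2+\omega_i\Delta$ after $u^i$, and $1/2$ after any other joint action, where
$$\Delta=\min\Big\{\frac14,\ \sqrt{\frac{mHS_0}{64\xi K}}\Big\}.$$
Thus $H\rho(F)=1/2+\Delta\sum_i\omega_i\rho(u^i)$.

**Coverage.** Call a profile *regular* if the referees play $0$, the workers play only $0$ or items, and each item has probability at most $1/(2m)$. Regular profiles are feasible and basic.

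Some optimal profile is regular. Indeed, if an optimal profile gives every $u^i$ probability zero, the all-zero action is also optimal. Otherwise all its items have probability at most $1/(2m)$. Move to action $0$ all mass that is not on items with $\omega_i=1$. This yields a regular profile and does not decrease $\rho(F)$. We take $\rho^*$ regular at every site.

Let $\mu$ play at each site the regular profile in which every item has probability exactly $1/(2m)$. This is a known product policy. If worker $j$ owns $m_j$ items, every regular $\rho$ satisfies
$$\rho/\mu\le\prod_j\Big(1-\frac{m_j}{2m}\Big)^{-1}\le2.$$
So Assumption 5.1 holds with $\xi=2/C$.

**The error.** Fix a site. Consider the regular profile giving probability $1/(2m)$ to the items with $\omega_i=1$, and zero to the rest. It gives each corresponding $u^i$ probability at least $1/(4m)$. Hence $\mathbb E[\max_\rho H\rho(F)]\ge1/2+\Delta/8$.

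For $\Delta\le1/4$, the Kullback-Leibler divergence between the Bernoulli laws with means $1/2\pm\Delta$ is at most $16\Delta^2$. So the divergence between two laws of the dataset that differ only in one sign $\omega_i$ is at most
$$K\cdot\frac{\xi}{S_0}\cdot\frac1{2m}\cdot\frac{16\Delta^2}{H}\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. With (11), this gives $\mathbb E[\omega_i\hat\rho(u^i)]\le1/(16m)$, and so $\mathbb E[H\hat\rho(F)]\le1/2+\Delta/16$.

Now (10) gives $\mathbb E[\mathrm{SubOpt}]\ge H\Delta/384$, as required. ∎

### C.2 Proof of Theorem 4.3

Use the same games with $\xi=8/C$. At the sites, replace $\mu$ by its equal mixture with the uniform distribution on $\mathcal A$. Since $|\mathcal A|\ge2m$, we still have $\mu(u^i)\le1/(2m)$. The error calculation is therefore unchanged, and the condition on $K$ makes $H\Delta\gtrsim\sqrt{H^3SC\kappa/K}$.

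Now $q_h^*\le(C/2)q_h^\mu$. Moreover, $q_h^*(z)>0$ implies $q_h^\mu(z)\ge\xi/(4Hd)$. Indeed, this occupancy is at least $\xi/(4d)$ at sites, at least $\xi/(4H)$ at absorbing states, and at least $\xi/(2S_0)$ in the remaining cases.

By the multiplicative Chernoff bound, $n_h(z)\ge Kq_h^\mu(z)/2$ for all such $h,z$, except with probability $Hd\exp(-K/(4CHd))\le1/K$. On that event (1) holds. ∎

### C.3 Proof of Theorem 5.3(b)

Fix integers $L\ge2$ and $m$ with $256L\le m\le B^N/2$. Set
$$\xi=\frac8C,\qquad\zeta=\min\Big\{\frac1H,\ \frac{S_0m^{1-1/L}}{2\xi K}\Big\},\qquad\lambda=\frac{\zeta}{2L^2}.$$
Write $u=(a,b)$, where $a$ is the leader's action and $b\in\mathbb Z_B^N$.

**The followers' game.** For $t\in(0,1)$, let $\nu^t$ be the product law in which $b_1=0$ with probability $1-t$, the nonzero values of $b_1$ are equally likely, and $b_2,\dots,b_N$ are uniform. We enforce $\nu=\nu^\lambda$ at each site by a cyclic game in the style of J. S. Jordan (1993):
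$$r_i=\mathbf 1\{b_i=b_{i-1}\}-\nu_{i-1}(b_i)\quad(i\ge2),\qquad r_1=\mathbf 1\{b_1=b_N+1\}-1/B.$$
Under $\nu$ every action earns zero in expectation, so $\nu$ is an equilibrium.

It is the only one. Suppose an equilibrium $\nu'$ has $\nu_i'\ne\nu_i$. The next follower in the cycle then plays only in $\{c:\nu_i'(c)>\nu_i(c)\}$, shifted by one if $i=N$. That follower lacks full support, so it too differs from $\nu$. Going around the cycle, no follower has full support, and
$$\operatorname{supp}\nu_N'\subseteq\dots\subseteq\operatorname{supp}\nu_1'\subseteq\operatorname{supp}\nu_N'+1.$$
These inclusions force $\operatorname{supp}\nu_N'=\mathbb Z_B$, a contradiction.

**Hidden parameters.** Let $Y+L$ be binomial with parameters $2L$ and $1/2$. The $2L$-th finite difference of a polynomial of degree below $2L$ vanishes, so
$$\mathbb E[(-1)^YR(Y^2)]=0\quad\text{for every polynomial }R\text{ of degree below }L.\tag{12}$$
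Put $p_0=\Pr(Y=0)\ge1/(2\sqrt L)$ and $\gamma=p_0/(1-p_0)$.

At each site, draw a uniform sign $\omega$. Independently, draw $X_1,\dots,X_m$ i.i.d. from the law of $|Y|$ given $Y\ne0$. Let $\sigma_c=-\omega(-1)^{X_c}$ and $\bar\sigma=m^{-1}\sum_c\sigma_c$. Taking $R=1$ in (12) gives $\mathbb E[\sigma_c\mid\omega]=\omega\gamma$.

**Transitions.** Play stops exactly when $b\in E=\{b:b_1\ne0\}$. Since $|E|\ge m$, we can fix $m$ disjoint *cells* of equal size in $E$ that cover a fraction $\phi\ge1/2$ of it. If $a=1$ and $b$ lies in cell $c$, the leader wins exactly when $\sigma_c=1$. Every other stop is decided by a fair coin. A feasible profile with $\Pr(a=1)=t$ therefore has
$$\rho(F)=\frac\lambda2(1+t\phi\bar\sigma).\tag{13}$$
So one of the pure leader actions $0,1$ is optimal. The resulting SNE is basic, since $N\ge2$ implies $\kappa\ge B$.

**Behavior policy.** At a site, draw $b\sim\nu^\zeta$. Then play $a=1$ with probability $X_c^2/(2L^2)$ if $b$ lies in cell $c$, and with probability $1/2$ if it lies in no cell. Otherwise play $a=0$. This distribution belongs to a known set of size $L^m$.

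The ratio $\rho^*/\mu$ at a site is at most $2L^2\lambda/\zeta=1$ for $b\in E$, and at most $2/(1-\zeta)\le4$ for $b\notin E$. The ratio of the probabilities of reaching the site is at most $2/\xi$. So Assumption 5.1 holds with coefficient $8/\xi=C$ and entropy at most $m\log L$.

**The data hide $\omega$.** Let $\Xi$ record, for every trajectory, the sites visited and the followers' actions there. Stopping depends only on $b$, so $\Xi$ is independent of all hidden parameters.

Fix a site. The number of visits to a given cell is binomial with mean at most $m^{-1/L}/2$. It is thus at least $L$ with probability at most $2^{-L}/m$. Let $\mathcal E$ be the event, determined by $\Xi$, that every cell at this site has fewer than $L$ visits. Then $\Pr(\mathcal E)\ge3/4$.

Condition on a value of $\Xi$ in $\mathcal E$ and on $\omega$. The observations in different cells are independent of each other and of the remaining data, whose law does not involve $\omega$. Consider a cell with $k<L$ visits. Given $X_c$, a specified sequence of leader actions with $j$ ones has probability $R(X_c^2)$, where
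$$R(v)=\Big(\frac v{2L^2}\Big)^j\Big(1-\frac v{2L^2}\Big)^{k-j}.$$

If $j=0$, all outcomes are fair coins, and the probability of the observation does not involve $\omega$. If $j\ge1$, the outcomes consist of $\sigma_c$ and $k-j$ fair coins. Reversing $\omega$ then changes the probability of the observation by a multiple of
$$\mathbb E[(-1)^{X_c}R(X_c^2)]=\frac{\mathbb E[(-1)^YR(Y^2)]}{1-p_0}=0.$$
Here we used $R(0)=0$ and (12). Hence, conditionally on $\mathcal E$, the entire dataset is independent of $\omega$.

**The error.** Let $\hat t$ be the learner's probability of $a=1$ at this site. By the preceding step, $\mathbb E[\omega\hat t\,]\le\Pr(\omega=1,\mathcal E^c)\le1/8$. Also $\mathbb E|\bar\sigma-\omega\gamma|\le m^{-1/2}\le\gamma/8$. Therefore $\mathbb E[\hat t\bar\sigma]\le\gamma/4$. On the other hand,
$$\mathbb E[\max\{\bar\sigma,0\}]\ge\mathbb E[\bar\sigma\mathbf 1\{\omega=1\}]=\gamma/2.$$
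By (13), each bracket in (10) has expectation at least $\lambda\gamma/16$. Thus
$$\mathbb E[\mathrm{SubOpt}]\gtrsim L^{-5/2}\min\{H,\ H^2SCm^{1-1/L}/K\}.$$

For the first claim, take $L=\lceil\log D\rceil$ and $m=\lfloor D/\log D\rfloor$, so that $m^{1/L}\le e$. For the second, take $L=2$ and $m=\lfloor D/2\rfloor$. If $D_0$ is large enough, both choices satisfy $256L\le m\le B^N/2$ and $m\log L\le D$. ∎

## D Supporting Lemmas

**Lemma D.1.** Every game has a basic SNE.

*Proof.* At each $(h,x)$, backward induction maximizes the leader's expected optimal action value over the nonempty compact set of feasible profiles. Take a maximizer, and fix the mixed actions of all players except $j^*$.

Let player $j^*$ vary its distribution within its current support, subject to one requirement. For each follower $i\ne j^*$, the $A_i-1$ differences between the expected rewards of its nonzero actions and of its action $0$ must remain unchanged. Every such profile is feasible, since all followers keep their best-response sets and still play within them.

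These distributions form a polytope defined by nonnegativity and at most $\kappa$ equations, including normalization. The objective is linear on this polytope, so it is maximized at a vertex. A vertex has at most $\kappa$ nonzero coordinates. ∎

**Lemma D.2 (Freedman, 1975).** Suppose a finite martingale difference sequence is bounded in absolute value by $b$, and its conditional variances sum to at most a constant $v$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$, its sum has absolute value at most $\sqrt{2v\ell}+b\ell$.
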